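# How Much Do Q-learning Agents Cooperate? A Theoretical Analysis of Games with Many Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Simulations show that memoryless Q-learning agents with Boltzmann exploration often cooperate, but usually only in part. Existing theory for these agents treats games with two actions, which have no intermediate levels of cooperation. We determine the level of cooperation in games with any number of actions. If the learning rates satisfy an explicit lower bound, play converges to the profiles that maximize the smallest gain from cooperation minus the sum of the losses from cooperating alone. This holds in all two-agent social dilemmas with ordered actions and in public goods games with any number of agents. Cournot duopolists who choose among quantities up to the Nash quantity settle exactly halfway between the Nash and the cartel outcome. For learning rate 1, the same formula holds in games in which every agent has a veto.**

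## I. Introduction

Agents that use Q-learning [1] can learn to cooperate even though they cannot remember, and hence cannot punish, a defection. Waltman and Kaymak [2] prove this for the prisoner's dilemma with learning rate 1. As the temperature of the Boltzmann strategy approaches 0, cooperation prevails if its gain exceeds twice the loss of a lone cooperator.

Their aim was to explain experiments with Cournot markets. In those experiments firms choose among many quantities, and they learn to collude but usually stop short of the cartel outcome [3]. A game with two actions cannot show where they stop or why. We take up that question here.

Let action 0 stand for full defection, and let $u_i(a)$ be the payoff of agent $i$ at profile $a$, measured relative to the profile at which everyone defects. The loss from playing $b$ while all others defect is $r_i(b)=-u_i(b,0_{-i})$. We show that in a large class of games the standard algorithm maximizes

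$$\Psi(a)=\min_i u_i(a)-\sum_i r_i(a_i). \tag{1}$$

In the prisoner's dilemma this is the condition of [2]. With many actions the maximizer can lie strictly between defection and full cooperation. Table I gives an example.

**TABLE I.** Cournot duopoly with profits $q_i(1-q_1-q_2)$, quantities up to $1/3$, and learning rates of at least $1/7$

| | Nash | Q-learning | Cartel |
|---|---|---|---|
| Quantity per firm | 8/24 | 7/24 | 6/24 |
| Share of the cartel's extra profit | 0 | 3/4 | 1 |

The form of (1) has a simple explanation. At temperature $T$, defecting agents try $a$ simultaneously with probability about $e^{-\sum_i r_i(a_i)/T}$. They then keep playing $a$ for about $e^{\min_i u_i(a)/T}$ periods, until the agent with the smallest gain explores. The difficulty is to show that nothing else does better. The agents might reach $a$ more cheaply in stages. They might also fall back on previously successful actions after every breakdown, and so avoid full defection for much longer. Our proof excludes both possibilities, for real-valued Q values and without genericity assumptions.

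The closest earlier results concern two actions. Learning rates below 1 are treated in [3], and in [4] the outcome of the prisoner's dilemma is characterized in terms of the learning rate and the payoffs. In [5] games of the Bertrand type with many actions are analyzed for $\epsilon$-greedy agents with finite precision, and the Nash equilibrium is selected. Boltzmann exploration with more than two actions is explicitly set aside there because of its complexity. In [6] cooperation between $\epsilon$-greedy agents is explained through a continuous-time approximation. Agents with a memory are studied in [7], [8], again in the prisoner's dilemma. In [9] a different learning rule, with exploration that depends on payoffs, selects approximate equilibria that maximize the smallest (transformed) payoff. The profiles selected by (1) need not be equilibria, and it is the second term of (1) that makes cooperation partial.

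We use several known ideas. Our notion of convergence is that of stochastic stability [10]. The persistence of low estimates for rarely tried actions is the hot stove effect of [11]. The observation that greedy play cannot raise the lower-ranked Q values appears, for two actions, in [8].

Section II describes the learning process. Section III contains the theorems and their proofs. Section IV applies them to specific games, and Section V discusses what remains open.

## II. Q-learning

There are $n\ge2$ agents, and agent $i$ has actions $A_i=\{0,1,\ldots,k_i\}$. Adding a constant to an agent's payoffs and initial Q values does not affect play, so we take $u_i(0,\ldots,0)=0$.

We call a pair $e=(i,b)$ with $b\in A_i$ an *entry*. The entry is *cooperative* if $b\ne0$. Its Q value is written $x_e$ or $x_i(b)$, and $r_e=r_i(b)$. The vector $x$ of all Q values is the *state*. In each period the agents choose independently according to the Boltzmann strategy

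$$\Pr(a_i=b\mid x)=\frac{\exp(x_i(b)/T)}{\sum_{b'}\exp(x_i(b')/T)}. \tag{2}$$

Each agent then updates the entry it has played, with a learning rate $\alpha_i\in(0,1]$:

$$x_i(a_i)\leftarrow(1-\alpha_i)x_i(a_i)+\alpha_i u_i(a). \tag{3}$$

We denote the new state by $F_a(x)$. Distances are measured in the maximum norm, and $F_a$ does not increase them.

Let $m_i(x)=\max_b x_i(b)$ and $m(x)=\min_i m_i(x)$. A profile $a$ is *greedy* at $x$ if $x_i(a_i)=m_i(x)$ for all $i$. Put $K=1+\max_i|A_i|$ and $R=\max_{i,a}|u_i(a)|$. Then

$$K^{-1}e^{(x_i(b)-m_i(x))/T}\le\Pr(a_i=b\mid x)\le e^{(x_i(b)-m_i(x))/T}. \tag{4}$$

For fixed $T$, the law of the state $x^t$ in period $t$ converges to a stationary distribution $\mu_T$ that does not depend on $x^0$. This follows from a standard argument for distance diminishing models [12]. The state stays in a compact cube, on which the probabilities (2) are Lipschitz and bounded away from 0. In particular a stationary distribution exists. Couple two copies of the process so that they play the same profile with maximal probability. While they agree, their expected distance decreases geometrically, so sufficiently close copies agree forever with probability at least $1/2$. Any two copies become that close with probability bounded away from 0, by playing a suitable finite sequence of profiles. Their distance therefore tends to 0 almost surely.

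We write $\rho_T(a)$ for the limiting probability that $a$ is played. The symbol $\mathrm E$ denotes expectation under $\mu_T$, and $\mathrm E_x$ denotes expectation for the process started at $x$.

## III. Theoretical Analysis of the Level of Cooperation

We first consider social dilemmas in which a higher action means more cooperation.

*Assumption 1:* The payoff $u_i(a)$ is strictly decreasing in $a_i$ and nondecreasing in $a_j$ for $j\ne i$.

*Assumption 2:* For $i\ne j$, the difference $u_i(a)-u_j(a)$ is a function $d_{ij}(a_i,a_j)$ of $a_i$ and $a_j$ only.

Assumption 2 is no restriction if $n=2$. For general $n$ it holds whenever each agent receives a common benefit and pays a private cost of its own action. By Assumption 1, $d_{ij}$ is decreasing in its first argument and increasing in its second. Symmetry is not assumed.

*Definition 1:* Play *converges to* a set of profiles if the probability of that set under $\rho_T$ tends to 1 as $T\to0^+$.

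*Definition 2:* A profile $a$ is *accessible* if $\alpha_iu_i(a)\ge(1-\alpha_i)r_i(a_i)$ for all $i$. The largest value of $\Psi$ over the accessible profiles is denoted by $\Psi^*$.

Accessibility means that one play of $a$ lifts a Q value of $-r_i(a_i)$ to at least 0. For two actions, a condition of this kind appears in [3]. The profile $0$ is accessible, so $\Psi^*\ge0$.

**Theorem 1:** *Let Assumptions 1 and 2 hold. For all learning rates and all initial Q values, play converges to $\{a:\Psi(a)\ge\Psi^*\}$. In particular, if some maximizer of $\Psi$ is accessible, play converges to the set of maximizers of $\Psi$.*

The proof uses four lemmas. Lemma 1 bounds how long the agents can avoid full defection. Lemma 2 shows that cooperation is reached and persists. Lemma 3 rules out cheaper routes to cooperation, and Lemma 4 rules out cycles.

For a given $\varepsilon>0$, we write $f\lesssim g$ if $f\le e^{C\varepsilon/T}g$ for all sufficiently small $T$, where $C$ depends only on $n$ and $K$. This notation absorbs positive factors that do not depend on $T$.

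A *subgame* is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq A_i$. The *$B$-process* is Q-learning with the actions restricted to $B$. We write $m_i^B(x)=\max_{b\in B_i}x_i(b)$.

**Lemma 1:** *Let $B$ be a subgame, $p_i=\min B_i$, and $v_i=u_i(p)$. For $\varepsilon>0$, let $\tau$ be the first period $t\ge1$ with $m_i^B(x^t)<v_i+\varepsilon$ for all $i$. There is an $\eta\in(0,\varepsilon)$ such that, for all sufficiently small $T$, the $B$-process satisfies*

$$\mathrm E_x\sum_{t=0}^{\tau-1}\sum_i e^{(v_i-m_i^B(x^t))/T}\le e^{\varepsilon/T} \tag{5}$$

*uniformly over the states $x$ with values in $[-R,R]$ and with $x_i(p_i)\ge v_i-\eta$ for all $i$.*

*Proof:* The idea is that an action with a sufficiently low Q value is tried so rarely that the remaining subgame has time to reach its own least cooperative profile. This permits an induction on the number of actions.

*Step 1: Closed sets.* Give every agent one extra dummy action, which has a Q value and belongs to no subgame. It needs no payoffs, because we never follow the process beyond the play of an action outside $B$. In this proof, (2) and $m_i$ refer to all actions including the dummy, and all Q values lie in $[-R,R]$. The bounds (4) remain valid.

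We say that $x$ *leads to* a compact set $S$ *within $B$* if for every $\varepsilon>0$ there is an $\eta>0$ with the following property. For all small $T$ and all initial states within $\eta$ of $x$, the process has probability at least $e^{-\varepsilon/T}$ of coming within $\varepsilon$ of $S$ by playing only profiles in $B$. A nonempty compact set $M$ is *$B$-closed* if it meets every compact set to which one of its states leads within $B$. We need two facts.

(a) If $a\in B$ is greedy at $x$, then $x$ leads to $\{F_a(x)\}$ within $B$. Indeed, within $\eta$ of $x$ the profile $a$ has probability at least $K^{-n}e^{-2n\eta/T}$.

(b) Let $B'\subseteq B$, and let $g$ be a continuous function that no profile in $B'$ decreases. If $x$ leads to $S$ within $B'$, then it leads to $S\cap\{g\ge g(x)\}$ within $B'$. This holds because, by compactness, a state that is close enough to $S$ and at which $g$ is almost at least $g(x)$ is close to this intersection. Consequently, if $M$ is $B$-closed, every nonempty set $M\cap\{g\ge\kappa\}$ is $B'$-closed. Applying this twice shows that a nonempty subset of $M$ obtained by fixing the value of an entry outside $B'$ is $B'$-closed.

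By Assumption 1, $u_i(p_i,a_{-i})\ge v_i$ for $a\in B$. Hence no profile in $B$ decreases $\min\{x_i(p_i),v_i\}$.

*Step 2: The induction claim.* Let $M$ be a compact set on which all entries outside $B$ are constant. Let $\theta_i$ be the largest of these constants for agent $i$, and let

$$\xi_i=\min\{x_i(b):x\in M,\ b\in B_i\}.$$

Let $I=\{i:|B_i|\ge2\}$. For $i\in I$ let $p'_i$ be the second smallest action in $B_i$, and otherwise let $p'_i=p_i$. We call the pair $(B,M)$ *ordered* if

$$\theta_k\le\xi_k\ \text{ for all }k,\qquad \theta_k-\xi_i\le d_{ki}(p_k,p'_i)\ \text{ for all }i\in I,\ k\ne i. \tag{6}$$

*Claim: If $M$ is $B$-closed and $(B,M)$ is ordered, then $M$ contains a state $y$ with $y_i(p_i)=m_i(y)=v_i$ for all $i$.*

We prove the claim and the lemma together, by induction on $\sum_i|B_i|$. Assume that both hold for all proper subgames of $B$.

*Step 3: The claim for $B$.* If $I$ is empty, (6) says that $p$ is greedy throughout $M$. By (a), $F_p$ maps $M$ into itself, and iterating $F_p$ gives $y$ as a limit.

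Now let $I$ be nonempty. Replace $M$ by its subset on which

$$g(x)=\sum_i\min\{x_i(p_i),v_i\}$$

is maximal. This subset is $B$-closed by (b). The numbers $\xi_i$ can only increase, so (6) still holds.

Choose $j\in I$ to minimize $\xi_j-u_j(p')$, and choose $b\in B_j$ such that $x_j(b)=\xi_j$ for some $x\in M$. Remove $b$ from $B_j$ to obtain a subgame $B'$, and let $c$ be the least profile of $B'$. The set $M'=M\cap\{x_j(b)=\xi_j\}$ is $B'$-closed.

The pair $(B',M')$ is also ordered. In passing to it, $\theta_j$ becomes $\xi_j$, the other $\theta_k$ are unchanged, and no $\xi_i$ decreases. This gives the first part of (6). For $k\ne j$ the second part persists, because $c_k=p_k$ and second smallest actions can only increase. For $k=j$ and $i\in I\setminus\{j\}$ it follows from the choice of $j$ and from $c_j\le p'_j$:

$$\xi_j-\xi_i\le d_{ji}(p'_j,p'_i)\le d_{ji}(c_j,p'_i).$$

By induction, $M'$ contains a state $y$ with $y_k(c_k)=m_k(y)=u_k(c)$ for all $k$. If $b\ne p_j$, then $c=p$ and we are done.

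It remains to show that $b=p_j$ is impossible. In that case $c=(p'_j,p_{-j})$ and $\xi_j\le u_j(c)<v_j$. Put $\gamma=u_j(c)-\xi_j\ge0$. By (6) with $i=j$, every entry of any agent $k$ outside $B'$ has a value of at most $u_k(c)-\gamma$ at $y$. The entry $(j,p_j)$ attains this bound.

Take $\varepsilon>0$ and the corresponding $\eta$ from the lemma for $B'$. Start within $\eta$ of $y$, and stop when a profile outside $B'$ is first played, which happens almost surely. Until then the process evolves as the $B'$-process, and $x_k(c_k)\ge u_k(c)-\eta$ for all $k$. Call a period *calm* if $m_k^{B'}<u_k(c)+\varepsilon$ for all $k$. The initial period is calm.

By (4), the probability of stopping at a state $x$ is at most

$$Ke^{(\eta-\gamma)/T}\sum_k e^{(u_k(c)-m_k^{B'}(x))/T}.$$

By (5) for $B'$, the probability of stopping in a given calm period or before the next one is therefore $\lesssim e^{-\gamma/T}$. On the other hand, (4) shows that in every calm period the profile $p$ is played with probability $\gtrsim e^{-\gamma/T}$. Summing both estimates over the calm periods, we find that the process stops by playing $p$ with probability $\gtrsim1$.

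The profile $p$ belongs to $B$, and after it has been played

$$g\ge g(y)+\alpha_j(v_j-\xi_j)-n\eta.$$

Since $\varepsilon$ is arbitrary, $y$ leads within $B$ to the set $\{g\ge g(y)+\alpha_j(v_j-\xi_j)/2\}$. This set does not meet $M$, which is a contradiction.

*Step 4: The lemma for $B$.* Let $Y$ be the set of states in which, for every $i$, $x_i(p_i)\ge v_i$ and all entries of agent $i$ outside $B$ equal $v_i$.

Every $B$-closed set $M\subseteq Y$ contains a state with $m_i=v_i$ for all $i$. To see this, suppose that some state in $M$ has $x_i(b)\le v_i$ for an action $b\in B_i\setminus\{p_i\}$. Remove $b$ and fix this value, as in (b). Repeat for as long as possible. The final subgame still has least profile $p$, and $\theta_i=v_i\le\xi_i$ for all $i$. Hence

$$\theta_k-\xi_i\le v_k-v_i=d_{ki}(p_k,p_i)\le d_{ki}(p_k,p'_i).$$

The final pair is thus ordered, and the claim provides the required state.

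Fix $\varepsilon>0$. Let $h_T(x)$ be the probability of reaching the open set $N=\{m_i<v_i+\varepsilon\text{ for all }i\}$ from $x$ by playing only profiles in $B$. Define

$$J(x)=\lim_{\eta\to0^+}\ \limsup_{T\to0^+}\ \sup_{\|x'-x\|<\eta}\bigl(-T\log h_T(x')\bigr).$$

This function is nonnegative, upper semicontinuous, and zero on $N$. It is finite on $Y$, because a fixed finite sequence of profiles takes a neighborhood of $Y$ into $N$: play each profile $(b,p_{-i})\in B$ sufficiently often, and then play $p$ sufficiently often.

The set $M$ of maximizers of $J$ on $Y$ is nonempty and compact. It is also $B$-closed. Otherwise some $x\in M$ leads to a compact set $S$ disjoint from $M$, and by (b) we may take $S\subseteq Y$. Choose $\kappa$ with $\max_SJ<\kappa<J(x)$. By compactness, $h_T\ge e^{-\kappa/T}$ on a neighborhood of $S$ for small $T$. The strong Markov property then gives $J(x)\le\kappa$, a contradiction.

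It follows that $M$ meets $N$, so $J=0$ on all of $Y$. By compactness there is an $\eta<\varepsilon/3$ such that, for small $T$, we have $h_T\ge e^{-\varepsilon/(3T)}$ at all states at distance at most $\eta$ from $Y$.

Finally, take an initial state as in the lemma, and set the entries of each agent $i$ outside $B$ equal to $v_i$. Let the agents draw from all their actions. If an agent draws an action outside $B_i$, *mark* the period and let it draw again from $B_i$. This generates the $B$-process, and the state stays within $\eta$ of $Y$. From any such state, $N$ is reached without a further mark with probability at least $e^{-\varepsilon/(3T)}$. The expected number of marks before $\tau$ is therefore at most $1+e^{\varepsilon/(3T)}$. Given the past, a period is marked with probability at least $K^{-1}e^{(v_i-\eta-m_i^B)/T}$ for each $i$. The left-hand side of (5) is thus at most $nKe^{\eta/T}(1+e^{\varepsilon/(3T)})$, which proves (5) for small $T$. ■

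We now return to the original game, without dummy actions. Since $u_i(a)\ge-r_i(a_i)$, the compact set $X=\{x:-r_e\le x_e\le R\text{ for all }e\}$ is invariant and carries $\mu_T$. From here on all states lie in $X$, so that $m_i\ge x_i(0)\ge0$.

Let $U=\{x:m_i(x)<\varepsilon\text{ for all }i\}$, and let $\tau$ be the first period $t\ge1$ with $x^t\in U$. Lemma 1 for the whole game gives, for small $T$,

$$\mathrm E_x\sum_{t<\tau}e^{-m(x^t)/T}\le e^{\varepsilon/T}\qquad\text{for all }x\in X. \tag{7}$$

We use two consequences of stationarity. First, decomposing according to the last visit to $U$ gives Kac's formula for bounded measurable $f$:

$$\mathrm Ef=\int_U\mathrm E_x\sum_{t<\tau}f(x^t)\,d\mu_T(x). \tag{8}$$

Second, a set $D$ is entered as often as it is left. For every $\ell\ge1$ the stationary process therefore satisfies

$$\Pr(x^0\notin D,\ x^\ell\in D)\le\ell\,\Pr(x^0\in D,\ x^1\notin D). \tag{9}$$

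**Lemma 2:** $\limsup_{T\to0^+}T\log\mathrm E\,e^{-m/T}\le-\Psi^*$.

*Proof:* This is clear if $\Psi^*=0$. Otherwise let $a$ be accessible with $\Psi(a)=\Psi^*$, and put $\underline u=\min_iu_i(a)>0$. Fix $\delta\in(0,\underline u/2)$, choose $\ell\ge1$ with $2R(1-\alpha_i)^\ell\le\delta$ for all $i$, and let $\varepsilon<\delta$.

By accessibility, the values $x_i(a_i)$ are nonnegative after one play of $a$, and they remain so while $a$ is repeated. From any state in $U$, the probability of playing $a$ in $\ell$ consecutive periods is therefore at least

$$K^{-n\ell}\exp\Bigl(-\Bigl(\sum_ir_i(a_i)+n\ell\varepsilon\Bigr)\Big/T\Bigr).$$

The resulting state lies in

$$D=\{x:x_i(a_i)\ge\underline u-\delta\text{ and }x_i(b)<\varepsilon\text{ for all }i\text{ and all }b\ne a_i\}.$$

The set $D$ is disjoint from $U$, and $F_a$ maps it into itself. It is thus left with probability at most $nKe^{-(\underline u-2\delta)/T}$ per period. By (9),

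$$\mu_T(U)\le\ell nK^{n\ell+1}e^{(-\Psi^*+2\delta+n\ell\varepsilon)/T}.$$

By (7) and (8), $\mathrm E\,e^{-m/T}\le e^{\varepsilon/T}\mu_T(U)$. Let $T$, $\varepsilon$, and $\delta$ tend to 0, in that order. ■

**Lemma 3:** *For every profile $a$,*

$$\limsup_{T\to0^+}T\log\mathrm E\bigl[e^{-m/T};\ x_i(a_i)\ge0\text{ for all }i\bigr]\le-\Psi^*-\sum_ir_i(a_i). \tag{10}$$

*Proof:* Fix $\eta>0$ such that $3\eta\le\alpha_ir_i(b)$ for all cooperative entries, and let $\varepsilon<\eta$. For a cooperative entry $e$, put

$$s_e=\min\{1,\exp(x_e/T)\},\qquad w_e=\min\{1,\exp((x_e+\eta)/T)\}.$$

For a set $S$ of cooperative entries, put $W_S=\prod_{e\in S}w_e$. Define $L_\emptyset=e^{-m/T}$ and, for $S\neq\emptyset$,

$$L_S=e^{-m/T}\max_{f\in S}s_fW_{S\setminus f}.$$

The maximum is attained at an entry $f$ with the highest Q value in $S$, because $s_f/w_f$ is nondecreasing in $x_f$. If a set $P$ of cooperative entries contains one with a nonpositive value, then (4) gives

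$$\Pr(\text{all entries in }P\text{ are played}\mid x)\le e^{-m/T}\prod_{e\in P}s_e. \tag{11}$$

*Step 1: Reduction to $U$.* Let $\Pi=\prod_{e\in S}\varphi_e$, where each $\varphi_e$ is either $s_e$ or $w_e$. We show by induction on $|S|$ that, uniformly in $x$,

$$\mathrm E_x\sum_{t<\tau}e^{-m(x^t)/T}\Pi(x^t)\lesssim\Pi(x). \tag{12}$$

For $S=\emptyset$ this is (7). A factor that equals 1 at $x$ can be dropped, so assume that $x_e<0$ for all $e\in S$. Let $\sigma$ be the first period in which an entry of $S$ is played. For $t\le\sigma$ we have $\Pi(x^t)=\Pi(x)$, so these terms contribute $\lesssim\Pi(x)$ by (7).

By (7) and (11), the probability that $\sigma<\tau$ and that exactly the subset $P$ of $S$ is played in period $\sigma$ is $\lesssim\prod_{e\in P}\varphi_e(x)$. On this event, bound the factors in $P$ by 1. By induction, the terms with $t>\sigma$ then have conditional expectation $\lesssim\prod_{e\in S\setminus P}\varphi_e(x)$. Summing over $P$ proves (12). Together with (8), this yields

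$$\mathrm EL_S\lesssim\mathrm E[L_S;U]. \tag{13}$$

*Step 2: A balance of increases and decreases.* Fix $S\ne\emptyset$, and let $V=\{x:x_e>-r_e+\eta\text{ for all }e\in S\}$. Put $z_e=\min\{x_e,-\eta\}$ and

$$G=\exp\Bigl(\sum_{e\in S}z_e\Bigr)\min_{f\in S}W_{S\setminus f}.$$

Since $w_e=\exp((z_e+\eta)/T)$, the function $G$ depends only on the $z_e$ and is nondecreasing in each of them. Its first factor lies between 1 and a positive constant that does not depend on $T$.

Let $x\in U\cap V$, and let $f=(i,b)$ have the highest value in $S$. The profile $(b,0_{-i})$ has probability $\gtrsim s_f$ and changes no other entry of $S$. It lowers $z_f$ by at least $\alpha_i\eta$. If $x_f\le-\eta$, this follows from $x\in V$. Otherwise the new value of $f$ is at most $\varepsilon-\alpha_ir_f<-2\eta$. So $G$ falls by at least a constant times $W_{S\setminus f}$, and the expected size of its decrease at $x$ is $\gtrsim L_S(x)$.

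Next let $x$ be any state, and consider a profile that increases $G$. Let $P$ be the set of its cooperative entries. Some $e\in S\cap P$ has $x_e<-\eta$ and receives a payoff above $-r_e$. Such a payoff requires a second entry $f\in P$. Since $s_e=\exp(-\eta/T)w_e$, (11) bounds the probability of the profile by

$$e^{-\eta/T}e^{-m/T}s_fW_{P\setminus f}.$$

The new value of $G$ is at most $W_{S\setminus P}(x)$. The profile therefore contributes at most $e^{-\eta/T}L_{S\cup P}(x)$ to the expected increase of $G$.

Under $\mu_T$ the expected increase equals the expected decrease. Hence

$$\mathrm E[L_S;U\cap V]\lesssim e^{-\eta/T}\max_{S'\supseteq S}\mathrm EL_{S'}. \tag{14}$$

*Step 3: A maximum principle.* Outside $V$, some $e\in S$ has $x_e\le-r_e+\eta$. Using $w_f\le e^{\eta/T}s_f$ for all $f$, we obtain at such a state

$$L_S\le\exp\bigl((2\eta-r_e)/T\bigr)L_{S\setminus e}. \tag{15}$$

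Define $\lambda_S=\exp\bigl(\sum_{e\in S}(r_e-3\eta)/T\bigr)\,\mathrm EL_S$. Since $r_e\ge3\eta$, it follows from (13)–(15) that

$$\lambda_S\lesssim e^{-\eta/T}\max_{S'}\lambda_{S'}\qquad\text{for every }S\ne\emptyset.$$

If $\varepsilon$ is small enough relative to $\eta$, the maximum can therefore be attained only at $S'=\emptyset$ when $T$ is small. Thus $\lambda_S\le\mathrm E\,e^{-m/T}$ for all $S$.

Take $S$ to be the set of cooperative entries of $a$. On the event in (10) we have $L_S=e^{-m/T}$. Apply Lemma 2 and let $\eta\to0$. ■

Let $\Sigma$ be the set of states all of whose neighborhoods $O$ satisfy $\limsup_{T\to0^+}T\log\mu_T(O)=0$. This set is compact. Since $X$ is compact, every neighborhood of $\Sigma$ has $\mu_T$-probability tending to 1.

**Lemma 4:** *For every $x\in\Sigma$ there is a profile $a$ such that*

$$x_i(a_i)=u_i(a)>x_i(b)\qquad\text{for all }i\text{ and all }b\ne a_i. \tag{16}$$

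*Proof:* By (4) and stationarity, $F_a(x)\in\Sigma$ whenever $x\in\Sigma$ and $a$ is greedy at $x$.

Call a state $y$ *locked* if, for some $a$, we have $\min\{y_i(a_i),u_i(a)\}>y_i(b)$ for all $i$ and all $b\ne a_i$. Greedy play from such a state converges to a state $y^*$ that satisfies (16). Suppose that greedy play can take $x\in\Sigma$ to $y$ in zero or more periods. We show that $x=y^*$.

If not, let $D$ be a small closed ball around $y^*$ that does not contain $x$. The map $F_a$ sends $D$ into itself, so for some $\kappa>0$ and small $T$ the ball is left with probability at most $e^{-\kappa/T}$ per period. A finite greedy sequence takes $x$ into the interior of $D$. From a sufficiently small neighborhood $O$ of $x$, the same sequence reaches $D$ and has probability at least $e^{-\kappa/(2T)}$. By (9), $\mu_T(O)$ is exponentially small, contrary to $x\in\Sigma$.

Hence the locked states in $\Sigma$ satisfy (16), and the compact set $\Sigma'$ of the other states in $\Sigma$ is invariant under greedy play. Suppose that $\Sigma'$ is nonempty, and consider

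$$H(x)=\sum_i\Bigl(\sum_bx_i(b)-m_i(x)\Bigr). \tag{17}$$

Playing a greedy profile never increases $H$, and it decreases $H$ unless the profile is still greedy afterwards. On the set of minimizers of $H$ in $\Sigma'$, a greedy profile therefore stays greedy when it is repeated. In the limit we obtain a minimizer $x$ and a profile $a$ with $x_i(a_i)=u_i(a)=m_i(x)$ for all $i$. Choose such a pair with $\sum_ia_i$ minimal.

Since $x$ is not locked, some agent $i$ has a second greedy action $b$. Repeating $(b,a_{-i})$ gives another such pair and shows that $u_i(b,a_{-i})\ge x_i(a_i)=u_i(a)$. Assumption 1 implies $b<a_i$, contrary to minimality. ■

*Proof of Theorem 1:* Suppose that $\rho_T(a)$ does not tend to 0. Then $a$ is greedy at some $x\in\Sigma$, since otherwise its probability would tend to 0 uniformly on a neighborhood of $\Sigma$. By Lemma 4, $x$ and $a$ satisfy (16).

Let $\delta>0$. On a small neighborhood of $x$, the entries of $a$ are greedy and hence nonnegative, and $m\le\min_iu_i(a)+\delta$. By the definition of $\Sigma$, the left-hand side of (10) is at least $-\min_iu_i(a)-\delta$. Lemma 3 now gives $\Psi(a)\ge\Psi^*-\delta$, and $\delta$ is arbitrary. ■

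With the learning rate used in [2], the actions need not be ordered and defection need not be dominant. It suffices that each agent can end cooperation on its own.

*Assumption 3:* For all $i$ and $a$ we have $u_i(a)\ge-r_i(a_i)$, with equality if some other agent plays 0. The losses $r_e$ of the cooperative entries are either all positive or all zero.

For two agents and positive losses, this says only that $0$ is a strict Nash equilibrium and that action 0 is always worst for the opponent.

**Theorem 2:** *Let Assumption 3 hold, and let all learning rates equal 1. Then play converges to the set of maximizers of $\Psi$.*

*Proof:* The distribution $\mu_T$ is now carried by the finite set of states in which every Q value is a possible payoff of its action. We first prove (7) on this set.

Let $\Phi$ be the number of entries with a positive value, where cooperative entries are counted twice. An increase of $\Phi$ requires the play of a nonpositive entry, so it has probability at most $nKe^{-m/T}$.

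Suppose that $\Phi>0$, and choose $j$ with $m_j=m$. Some agent other than $j$ has a positive maximum. Let $j$ play 0, and let the others play greedily, choosing 0 whenever it is greedy. This has probability at least $K^{-n}e^{-m/T}$. All agents other than $j$ receive nonpositive payoffs. If one of them plays 0, then $j$ receives 0, and $\Phi$ falls. Otherwise a positive cooperative entry becomes nonpositive and only $(j,0)$ can become positive, so $\Phi$ again falls.

While $\Phi>0$, each change of $\Phi$ is thus a decrease with probability at least $1/(1+nK^{n+1})$. Since $\Phi\le2nK$, the expected number of changes before $\Phi=0$ is bounded independently of $T$. This expected number is at least $K^{-n}$ times the expected sum of $e^{-m/T}$ over the same periods. As $\{\Phi=0\}\subseteq U$, this proves (7).

The proofs of Lemmas 2 and 3 use only (7), the inequality $u_i(a)\ge-r_i(a_i)$, and the signs of the losses. Positive losses are needed only in Lemma 3, which follows directly from Lemma 2 if all losses are zero. So (10) holds. Every maximizer of $\Psi$ has nonnegative payoffs and is therefore accessible, so $\Psi^*=\max\Psi$.

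The state space is finite, so the probability of non-greedy play tends to 0. By stationarity of the function $H$ in (17), so does the probability that a greedy profile is played and is no longer greedy afterwards. Suppose that $\rho_T(a)$ does not tend to 0. Then some state $x$ with $x_i(a_i)=u_i(a)=m_i(x)$ for all $i$ has a stationary probability that does not tend to 0. Inequality (10) gives $\Psi(a)\ge\Psi^*$. ■

## IV. Results for Specific Games

*Symmetric dilemmas with two agents.* Let Assumption 1 hold, and let $u(b,b')$ be the payoff of $b$ against $b'$. If $b>b'$, then $\Psi(b,b')<\Psi(b',b')$. The maximizers of $\Psi$ are therefore the profiles $(b,b)$ for which $b$ maximizes

$$\tfrac13u(b,b)+\tfrac23u(b,0).$$

When such a profile is accessible, each agent behaves as if the opponent matched its action with probability $1/3$ and defected fully with probability $2/3$. The same weights arise, by a different mechanism, in the one-third law of evolutionary dynamics [13].

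*Cournot duopoly.* With linear demand and a common constant marginal cost, profits can be written as $q_i(1-q_1-q_2)$. Let both firms choose from the same finite subset of $[0,1/3]$, containing the Nash quantity $1/3$. Let $h$ be such that every closed subinterval of $[0,1/3]$ of length $h$ contains an available quantity.

**Corollary 1:** *If both learning rates are at least $1/7$, play converges to the profiles in which both quantities are within $2h$ of $7/24$. If, in addition, $7/24$ is available, play converges to $(7/24,7/24)$. For arbitrary learning rates and sufficiently small $h$, play converges to profiles at which both firms earn more than the Nash profit and total output is strictly above the cartel output.*

*Proof:* Write $q_i=1/3-z_i$. Then $u_1=z_2/3-z_1^2-z_1z_2$ and $r_1=z_1^2$, and similarly for firm 2. Assumption 1 holds. Bounding the minimum in (1) by the average gives

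$$\Psi\le\frac1{144}-\Bigl(z_1+z_2-\frac1{12}\Bigr)^2-\frac{(z_1-z_2)^2}2\le\frac1{144}-\sum_i\Bigl(z_i-\frac1{24}\Bigr)^2. \tag{18}$$

The first inequality is an equality if $z_1=z_2$. With $\alpha=\min_i\alpha_i$, the profile $(z,z)$ is accessible if and only if $z\le\alpha/(3+3\alpha)$.

For $\alpha\ge1/7$ this includes all $z\le1/24$. Hence $\Psi^*\ge1/144-4h^2$, and $\Psi^*=1/144$ if $z=1/24$ is available. Theorem 1 and (18) give the first two statements.

For any $\alpha$ and small $h$ we have $\Psi^*>0$. A profile with $\Psi>0$ gives both firms a positive gain. By (18) it also satisfies $z_1+z_2<1/6$, that is, $q_1+q_2>1/2$. ■

*Public goods.* Let $n$ agents choose contributions $z_i\ge0$ from a finite set containing 0. Let the common benefit be $\beta\sum_jz_j$ with $\beta>0$, and let the private cost be $\beta z_i+z_i^2$. The efficient contribution is $\bar z=(n-1)\beta/2$. We have

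$$\Psi\le\frac1n\sum_i\bigl((n-1)\beta z_i-(n+1)z_i^2\bigr),$$

with equality at symmetric profiles. Suppose that $\bar z/(n+1)$ is available and that all learning rates are at least $1/(2n+2)$. Then the symmetric profile with this contribution is accessible, and by Theorem 1 play converges to it. Every agent supplies exactly the fraction $1/(n+1)$ of the efficient amount.

*Cournot oligopoly without costs.* Let $n$ firms with learning rate 1 earn $q_iP(\sum_jq_j)$, where $P$ is nonnegative and vanishes for large outputs. Suppose that each firm has a quantity that drives the price to zero whatever the others do, and take this quantity as action 0. The finite sets of quantities are otherwise arbitrary. Assumption 3 holds with zero losses, so play converges to the profiles that maximize the smallest profit. If joint profit has a unique maximizer and every firm can produce an equal share of it, the firms form a perfect cartel, however many there are.

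## V. Discussion

Our results turn the threshold of [2] into a rule for the level of cooperation. The agent that gains least determines how long an arrangement lasts, and the sum of the losses from cooperating alone determines how rarely it begins. Near an interior equilibrium of a smooth dilemma, the gain from joint cooperation is typically of first order and the loss from cooperating alone is of second order. Some cooperation then emerges, and the growing losses keep it incomplete.

The two Cournot examples also show that the set of available actions matters. A firm never profits from flooding the market. Yet when costs are zero and the learning rate is 1, giving each duopolist that option moves the outcome from the halfway point to the cartel.

The analysis has limits. If no maximizer of $\Psi$ is accessible, Theorem 1 confines the outcome to a level set of $\Psi$ and need not identify it. Cournot markets with positive costs are not covered if they have quantities above the Nash level or more than two firms. Corollary 1 therefore establishes the partial collusion reported in [3] for a restricted set of quantities, and not for the exact setting of those simulations. Finally, as in [2], we let the number of periods grow before the temperature falls. A cooling schedule of practical length may stop before the outcomes derived here are reached.
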